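# The Sample Complexity of the Oracle Property in Sparse HSIC Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Hilbert–Schmidt Independence Criterion (SpHSIC) regression selects features by fitting the Gram matrix of the output with a sparse combination of the Gram matrices of the features. Poignard and Yamada (2020) proved that a local solution has the oracle property when the number $d$ of features is fixed. In this paper, we determine up to constants how many observations this property requires in any dimension. Let $\theta_0$ be the population weight vector and $\beta$ its smallest nonzero absolute entry. For bounded kernels and a well-conditioned HSIC matrix, exact support recovery with probability $1-\delta$ has minimax sample complexity

$$\frac{\|\theta_0\|_2(1+\|\theta_0\|_1)}{\beta^2}\log\frac1\delta+\frac{\log d}{\beta}.$$

A proximal gradient method with the SCAD or MCP penalty attains this bound and finds the support in $O(\log n)$ iterations. Its limit is the oracle estimator, for which we prove a finite-sample normal approximation. The dimension enters through $(\log d)/\beta$, in place of the usual $(\log d)/\beta^2$, and $s$ active features can be recovered even in regimes where $n\ll s\log d$.

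## 1 Introduction

Nonlinear feature selection aims to find the informative features without a model for the output. The minimum redundancy maximum relevance (mRMR) principle (Peng *et al.*, 2005) does this with pairwise dependence scores. The HSIC Lasso (Yamada *et al.*, 2014) is a continuous counterpart based on the Hilbert–Schmidt independence criterion (HSIC) (Gretton *et al.*, 2005). It is mostly applied to data with far more features than observations.

Poignard and Yamada (2020) replaced the $\ell_1$ penalty by non-convex ones and called the method SpHSIC regression. Their main result, Theorem 4.6, gives support recovery and asymptotic normality for a $\sqrt n$-consistent local solution, with both the dimension and the distribution fixed. Naylor *et al.* (2025) studied a nonnegative, normalized variant in diverging dimension. They proved that a consistent estimator exists and that it identifies the zero weights. Freidling *et al.* (2021) developed inference conditional on the selected set. These works do not determine the weakest signal that can be recovered.

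General results suggest that this signal should be of order $\sqrt{(\log d)/n}$. That is the level used in distance correlation screening of bounded variables (Li *et al.*, 2012). It is also the level in the theory of non-convex penalties, which in addition uses at least of order $s\log d$ observations (Zhang and Zhang, 2012; Wang *et al.*, 2014; Loh and Wainwright, 2017). A single HSIC value has minimax estimation rate $n^{-1/2}$ (Kalinke and Szabó, 2024).

In this paper, we show that SpHSIC regression obeys a different law. Our first contribution is a finite-sample oracle theorem under the condition

$$\beta\gtrsim\sqrt{\frac{\|\theta_0\|_2(1+\|\theta_0\|_1)\log(1/\delta)}{n}}+\frac{\log d}{n}.$$

It applies to the output of an explicit algorithm, with either the U-statistic or the V-statistic loss. It needs no incoherence condition and no separate restriction on $s$. Our second contribution is a normal approximation for linear contrasts under the same condition. Our third contribution is a lower bound showing that no selection procedure can weaken the condition by more than a constant factor.

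Two ingredients come from earlier work. The empirical HSIC is known to fluctuate less near independence (Gretton *et al.*, 2007; Albert *et al.*, 2022). Thresholding along a decreasing sequence of levels, and the induction that keeps the iterates sparse, come from Xiao and Zhang (2013), Wang *et al.* (2014) and especially Ndaoud (2020). We add a dimension-free Frobenius bound on the covariance of the score, a localization of the iterates that removes the condition $n\gtrsim s\log d$, and the lower bound constructions.

## 2 Preliminaries

### 2.1 Problem formulation

We observe $n\ge4$ independent copies $Z_1,\dots,Z_n$ of $Z=(Y,X^{(1)},\dots,X^{(d)})\sim P$, where $d\geq 2$. We set $X^{(0)}=Y$ and $[d]=\{1,\dots,d\}$, and write $P_n$ for the empirical measure. The variable $X^{(j)}$ carries a fixed measurable positive semidefinite kernel $\psi_j$ with a separable reproducing kernel Hilbert space.

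**Assumption 1.** *$\psi_j(x,x)\le1/4$ for all $x$ and all $0\le j\le d$.*

Uniformly bounded kernels satisfy this after a common rescaling, which does not change the weights defined below.

### 2.2 Hilbert–Schmidt independence criterion

Let $f_j(z)=\psi_j(x^{(j)},\cdot)-\mathbb E\psi_j(X^{(j)},\cdot)$, so that $\|f_j(z)\|\le1$. Define

$$C_{jk}=\mathbb E[f_j(Z)\otimes f_k(Z)],\qquad H_{jk}=\mathrm{HSIC}(X^{(j)},X^{(k)})=\|C_{jk}\|_{\rm HS}^2 .$$

We estimate $H_{jk}$ by an average $\hat H_{jk}$ of

$$\tfrac14\,\langle f_j(z_1)-f_j(z_2),f_j(z_3)-f_j(z_4)\rangle\,\langle f_k(z_1)-f_k(z_2),f_k(z_3)-f_k(z_4)\rangle. \tag{1}$$

Averaging over all quadruples of observations gives the V-statistic. It equals $\|P_n(f_j\otimes f_k)-P_nf_j\otimes P_nf_k\|_{\rm HS}^2$. Averaging over quadruples with distinct indices gives the U-statistic of Song *et al.* (2012). The kernel (1) is bounded by $1/4$, and at most a fraction $6/n$ of the quadruples repeat an index. Hence the two estimates differ by at most $3/n$. Unless stated otherwise, $\hat H_{jk}$ may be either one.

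## 3 SpHSIC Regression

Let $H=(H_{jk})_{j,k\in[d]}$ and $h=(H_{j0})_{j\in[d]}$, with estimates $\hat H$ and $\hat h$. Up to an additive constant and a constant factor in the loss, the SpHSIC criterion is

$$\mathbb F_n(\theta)=\mathbb L_n(\theta)+\sum_{j=1}^d\varphi(\lambda,|\theta_j|),\qquad \mathbb L_n(\theta)=\tfrac12\theta^\top\hat H\theta-\hat h^\top\theta .$$

Our $\lambda$ corresponds to $\lambda_n/n$ in Poignard and Yamada (2020).

Except in Theorem 4.4, we take $\varphi(\lambda,x)=\lambda^2p(x/\lambda)$. Here $p$ is concave on $[0,\infty)$, $p(0)=0$, $p'(0)=1$, and $p'$ is Lipschitz and vanishes on some half-line $[b,\infty)$. This class contains SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and, after rescaling $\lambda$, their constant multiples.

**Assumption 2.** *The eigenvalues of $H$ lie in $[\kappa,K]$, where $0<\kappa\le1\le K$.*

Fix a step size $0<\gamma\le1/K$ with $\gamma\,\mathrm{Lip}(p')<1$, and put $\omega=\gamma\kappa/4$. Define the thresholding map

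$$\Theta_\lambda(x)=\operatorname*{argmin}_{y\in\mathbb R}\Big\{\tfrac12(y-x)^2+\gamma\varphi(\lambda,|y|)\Big\}.$$

Starting from $\theta^{(0)}=0$, we apply it coordinatewise:

$$\theta^{(i+1)}=\Theta_{\lambda_i}\big(\theta^{(i)}-\gamma\nabla\mathbb L_n(\theta^{(i)})\big),\qquad\lambda_i=\max\{\lambda,(1-\omega)^i\}. \tag{2}$$

The estimator $\hat\theta$ is the limit of (2), or $0$ if there is no limit.

## 4 Theoretical Analysis

All proofs are in the Supplementary Material.

### 4.1 The covariance of the score

The population loss is minimized at $\theta_0=H^{-1}h$.

**Assumption 3.** *The support $\mathcal A$ of $\theta_0$ is nonempty.*

We write

$$s=|\mathcal A|,\quad\beta=\min_{j\in\mathcal A}|\theta_{0,j}|,\quad t=\|\theta_0\|_2,\quad R=\|\theta_0\|_1,\quad v=t(1+R).$$

The oracle estimator $\theta^{\rm o}$ equals $\hat H_{\mathcal{AA}}^{-1}\hat h_{\mathcal A}$ on $\mathcal A$ and vanishes elsewhere. Its first-order behavior is described by

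$$M_{jk}(z)=\langle f_j(z),C_{jk}f_k(z)\rangle,\qquad g(z)=\Big(M_{j0}(z)-\sum_{k=1}^d\theta_{0,k}M_{jk}(z)\Big)_{j\in\mathcal A},\qquad\Sigma=\mathbb E[gg^\top].$$

**Proposition 4.1.** *Under Assumptions 1–3,*

$$\mathbb Eg=0,\qquad \sup_z\|g(z)\|_2^2\le2K\sqrt s\,v,\qquad\|\Sigma\|_F\le2K^{3/2}v .$$

**Remark.** The Frobenius bound survives multiplication by matrices of bounded operator norm. It forces most coordinates of the transformed score to have small variance. This is why the $n^{-1/2}$ term below contains neither $\log d$ nor $\log s$.

### 4.2 The oracle property

For $0<\delta\le1/8$, define

$$u=\log\frac1\delta,\qquad\rho=\sqrt{\frac{vu}n}+\frac{\log d}n .$$

**Theorem 4.2.** *Under Assumptions 1–3, there are constants $C_0,C$, depending only on $(\kappa,K,p,\gamma)$, with the following property. If*

$$C_0\rho\le\lambda\le\beta/C_0, \tag{3}$$

*then with probability at least $1-\delta$:*

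1. *$\theta^{\rm o}$ is well defined and $\|\theta^{\rm o}-\theta_0\|_\infty\le C\sqrt{vu/n}\le\beta/2$.*
2. *$\hat\theta=\theta^{\rm o}$, and $\theta^{(i)}$ has support $\mathcal A$ for every $i>J:=2\lceil\omega^{-1}\log n\rceil$.*
3. *$\hat\theta$ is a strict local minimizer of $\mathbb F_n$. If also $s\le\bar s:=n/(C_0\log(d/\delta))$, it is the unique minimizer among all vectors with at most $\bar s$ nonzero entries.*

**Remark.** For a fixed distribution, the rates $\lambda\to0$ and $\sqrt n\lambda\to\infty$ of Poignard and Yamada (2020) imply (3) for some $\delta\to0$. If $\beta$ stays bounded below and $\kappa,K$ are fixed, then $R\le t^2/\beta$ is bounded. The same rates then remain sufficient for $\log d=O(\sqrt n)$, and a valid $\lambda$ exists whenever $\log d=o(n)$.

For a unit vector $a\in\mathbb R^{\mathcal A}$, let $\sigma_a^2=4a^\top H_{\mathcal{AA}}^{-1}\Sigma H_{\mathcal{AA}}^{-1}a$. Let $\Phi$ be the standard normal distribution function.

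**Theorem 4.3.** *Under the conditions of Theorem 4.2, if $\sigma_a>0$, then*

$$\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt n\,a^\top(\hat\theta-\theta_0)_{\mathcal A}}{\sigma_a}\le x\Big)-\Phi(x)\Big|\le\delta+C\zeta^{1/4},$$

*where $\zeta=(1+st)/(n\sigma_a^2)$ for the U-statistic loss and $\zeta=s(1+R)^2/(n\sigma_a^2)$ for the V-statistic loss.*

**Remark.** Condition (3) implies $s\le n^{2/3}$. Consider the U-statistic loss, which is the one analyzed by Poignard and Yamada (2020). The error is then at most $\delta+O(n^{-1/12})$, uniformly over contrasts with $\sigma_a$ bounded below. For these contrasts, normality needs no growth condition beyond (3). The matrix $4\Sigma$ is the covariance of the Hájek projection of the score. It takes the place of their matrix $\mathbb M$, which is written in terms of the unprojected kernel.

**Remark.** Theorems 4.2 and 4.3 also hold under the constraint $\theta\ge0$ of the HSIC Lasso, with $\theta_0$ the constrained population minimizer. See Section H.

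The same estimates cover the Bridge penalty, under stronger conditions that we do not claim to be optimal.

**Theorem 4.4.** *Let $\varphi(\lambda,x)=\lambda x^q$ with $0<q<1$, and put $\tau=\lambda^{1/(2-q)}$. Under Assumptions 1–3 there is a constant $C_0=C_0(\kappa,K,q)$ with the following property. Suppose that $s\le\bar s$ and*

$$C_0\rho\le\tau\le\beta\,(C_0\sqrt s)^{-1/(1-q)} .$$

*Then, with probability at least $1-\delta$, the criterion $\mathbb F_n$ attains its minimum over the vectors with at most $\bar s$ nonzero entries. Every minimizer $\tilde\theta$ has support $\mathcal A$ and satisfies*

$$\tilde\theta_{\mathcal A}+q\lambda\hat H_{\mathcal{AA}}^{-1}\big(|\tilde\theta_j|^{q-1}\operatorname{sgn}\tilde\theta_j\big)_{j\in\mathcal A}=\theta^{\rm o}_{\mathcal A}.$$

*The bound of Theorem 4.3 holds with the left-hand side in place of $\hat\theta_{\mathcal A}$.*

**Remark.** For a fixed distribution, these conditions hold with some $\delta\to0$ as soon as $\lambda\to0$ and $n\lambda/n^{q/2}\to\infty$.

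### 4.3 Optimality

Let all variables share one kernel $\psi$ satisfying Assumption 1. Suppose that $\psi$ separates two points, which we label $\pm1$, so that

$$\chi:=\|\psi(1,\cdot)-\psi(-1,\cdot)\|^4/16>0 .$$

A rescaled Gaussian kernel is an example. In this subsection $\beta,t,R$ are parameters of a class. Let $\mathcal P(d,\beta,t,R)$ consist of all distributions such that the eigenvalues of $H$ lie in $[\chi/2,3\chi]$ and

$$\theta_0\ne0,\qquad\min_{j\in\mathcal A}|\theta_{0,j}|\ge\beta,\qquad\|\theta_0\|_2\le t,\qquad\|\theta_0\|_1\le R .$$

Let $n^*$ be the least $n$ for which some selector $\hat{\mathcal A}$ satisfies $\mathbb P(\hat{\mathcal A}\ne\mathcal A)\le\delta$ throughout this class.

**Theorem 4.5.** *Let $d\ge4$, $0<\delta\le1/8$, $0<2\beta\le t\le1/64$ and $t\le R\le\min\{t^2/\beta,\,t\sqrt d\}$. Then, up to factors depending only on $\chi$,*

$$n^*\asymp\frac{t(1+R)}{\beta^2}\log\frac1\delta+\frac{\log d}\beta .$$

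*Algorithm (2) attains this order.*

**Remark.** Every nonzero vector satisfies $\beta\le t\le R\le\min\{t^2/\beta,t\sqrt d\}$, and $t$ is bounded. Up to constants, the theorem therefore covers all configurations of the weights. As an example, take $t=1/64$, $\beta=t/\sqrt s$ and $R=t\sqrt s$ with $4\le s\le d$, which corresponds to $s$ weights of comparable size. Then

$$n^*\asymp s^{3/2}\log(1/\delta)+\sqrt s\,\log d .$$

So the exponent $2/3$ in $s\le n^{2/3}$ cannot be improved. For fixed $\delta$, we also have $n^*=o(s\log d)$ when $s\to\infty$ and $\log d\gg\sqrt s$.

## 5 Conclusion

We determined the minimax sample complexity of support recovery in SpHSIC regression. A first-order method with SCAD or MCP attains it and returns the oracle estimator, whose contrasts are approximately normal.

The results concern the support of the population weights, which need not be the set of all features that influence the output. The constants depend on both spectral bounds in Assumption 2, and the admissible range of $\lambda$ depends on unknown quantities. Data-driven tuning and HSIC matrices with unbounded spectrum are left for future work.

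# Supplementary Material

## A Conventions and standard results

The symbol $\lesssim$ hides constants that depend only on $(\kappa,K,p,\gamma)$, and on $q$ in Section F. They never depend on $C_0$, which is chosen large at the end.

"With high probability" means with probability at least $1-\delta^4$. We intersect fewer than twenty such events. Since $\delta\le1/8$, the intersection has probability at least $1-\delta$.

Besides the bounded differences and Berry–Esseen inequalities, we use the following results.

**Talagrand's inequality** (Bousquet, 2002). Let $\mathcal F$ be a countable class of functions bounded by $B$, with variances at most $\sigma^2$. Let $V=\sup_{f\in\mathcal F}|(P_n-P)f|$. There is an absolute constant $C$ such that, with probability at least $1-e^{-x}$,

$$V\le C\big(\mathbb EV+\sigma\sqrt{x/n}+Bx/n\big).$$

**Hoeffding's decomposition** (Serfling, 1980, Chapter 5). Let $U$ be a U-statistic with a symmetric kernel $f$ of degree four, and let $f_1(z)=\mathbb Ef(z,Z_2,Z_3,Z_4)$. For an absolute constant $C$,

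$$\mathbb E\big(U-\mathbb EU-4(P_n-P)f_1\big)^2\le C\,\mathbb Ef^2/n^2 .$$

**Testing inequalities** (Tsybakov, 2009, Chapter 2). If a test based on $n$ observations distinguishes $P$ from $P'$ with both errors at most $\delta$, then $n\,\mathrm{KL}(P'\|P)\ge\log(1/(4\delta))$. If a test identifies each of $P_1,\dots,P_d$ with error at most $\delta$, then Fano's inequality gives, for any $P_0$,

$$(1-\delta)\log d\le\log2+n\max_k\mathrm{KL}(P_k\|P_0).$$

## B Proof of Proposition 4.1

Let $c_j(z,z')=\langle f_j(z),f_j(z')\rangle$, and let $T_j$ be the integral operator on $L^2(P)$ with kernel $c_j$. It is positive, with trace at most one. Expanding the definitions gives

$$\operatorname{tr}(T_jT_k)=H_{jk}=\mathbb EM_{jk},\qquad M_{jk}(z)=\langle c_j(z,\cdot),c_k(z,\cdot)\rangle_{L^2},\qquad|M_{jk}|\le\sqrt{H_{jk}} .$$

In particular, $\mathbb Eg=(h-H\theta_0)_{\mathcal A}=0$.

For a coefficient vector $x$, write $c_x=\sum_jx_jc_j$ and $T_x=\sum_jx_jT_j$. Every $y\in L^2(P)$ satisfies

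$$\langle y,c_k(z,\cdot)\rangle^2=\langle\mathbb E[yf_k],f_k(z)\rangle^2\le\|\mathbb E[yf_k]\|^2=\langle y,T_ky\rangle .$$

Take $y=c_x(z,\cdot)$ and use $\mathbb E[c_x(Z,\cdot)\otimes c_x(Z,\cdot)]=T_x^2$. This yields

$$\mathbb E\Big(\sum_jx_jM_{jk}\Big)^2\le\operatorname{tr}(T_kT_x^2). \tag{4}$$

Let $w=(1,-\theta_0)$, indexed by $0,\dots,d$, so that $\|w\|_1=1+R$. Put $W=\sum_k|w_k|T_k$ and $\mu_j=\operatorname{tr}(T_jW)=\sum_k|w_k|H_{jk}$ for $j\in[d]$. Entrywise, $0\le h\le H|\theta_0|$ and $\mu=h+H|\theta_0|$. Therefore

$$\|h\|_2\le Kt,\qquad\|\mu\|_2\le2Kt. \tag{5}$$

By Cauchy–Schwarz, $g_j^2\le(1+R)\mu_j$. Summing over $\mathcal A$ and using (5) gives $\|g\|_2^2\le2K\sqrt s\,v$.

For $x\in\mathbb R^{\mathcal A}$, Cauchy–Schwarz and (4) give

$$x^\top\Sigma x\le(1+R)\sum_k|w_k|\operatorname{tr}(T_kT_x^2)=(1+R)\,x^\top Gx,$$

where $G$ is the symmetric matrix with entries

$$G_{jk}=\operatorname{tr}(T_jWT_k)=\operatorname{tr}\big[(T_j^{1/2}W^{1/2})(W^{1/2}T_k^{1/2})(T_k^{1/2}T_j^{1/2})\big].$$

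The three factors have squared Hilbert–Schmidt norms $\mu_j$, $\mu_k$ and $H_{jk}$. Hence $G_{jk}^2\le\mu_j\mu_kH_{jk}$, and $\|G\|_F^2\le\mu^\top H\mu\le4K^3t^2$. Finally, $0\preceq\Sigma\preceq(1+R)G$ implies $\|\Sigma\|_F\le(1+R)\|G\|_F$. ∎

## C The oracle estimator

In this section we assume only that $\rho\le\eta\beta$ with $\eta=C_0^{-2}$, which follows from (3). Put $\rho_1=\sqrt{vu/n}$ and $\varepsilon^2=\log(d/\delta)/n$.

Since $\|T_{\theta_0}\|_{\rm HS}^2=\theta_0^\top H\theta_0=h^\top\theta_0\le\|T_{\theta_0}\|_{\rm HS}$, we have $t\le\kappa^{-1/2}$. Also $t\ge\beta\sqrt s$ and $\beta s\le R\le t\sqrt s$. It follows that

$$\frac{\sqrt s(1+R)u}n\le\frac{\rho_1^2}\beta\le\rho_1,\qquad\frac{s^{3/2}u}n\le\frac{\rho_1^2}{\beta^2}\le\eta,\qquad\varepsilon^2\le\rho,\qquad\sqrt s\,\varepsilon^2\le\eta t\lesssim\eta . \tag{6}$$

In particular, $n\ge1/\eta$, $s\le n^{2/3}$ and $s(\log n)^2/n\lesssim\eta^{1/4}$.

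### C.1 Entrywise deviations

For $0\le j,k\le d$, define

$$D_{jk}=P_n(f_j\otimes f_k)-C_{jk},\qquad e_{jk}=\|D_{jk}\|_{\rm HS}+\|P_nf_k\|+2/\sqrt n,$$

$$E_{jk}=\hat H_{jk}-H_{jk},\qquad\Xi_{jk}=E_{jk}-2(P_n-P)M_{jk}.$$

Note that $e_{jk}$ is not symmetric in $(j,k)$. Expand $\|C_{jk}+D_{jk}-P_nf_j\otimes P_nf_k\|_{\rm HS}^2$, using $\langle C_{jk},D_{jk}\rangle=(P_n-P)M_{jk}$ and $\|P_nf_j\|\le1$. This gives

$$|E_{jk}|\le2\sqrt{H_{jk}}\,e_{jk}+e_{jk}^2,\qquad|\Xi_{jk}|\le2e_{kj}e_{jk}+e_{jk}^2 . \tag{7}$$

The term $2/\sqrt n$ in $e_{jk}$ absorbs the gap of $3/n$ between the U- and V-statistics.

Each of the two norms in $e_{jk}$ has mean at most $n^{-1/2}$ and changes by at most $2/n$ when one observation changes. By the bounded differences inequality,

$$\|e_{jk}\|_{L^\alpha}\lesssim\sqrt{\alpha/n}\qquad(\alpha\ge1). \tag{8}$$

So the maximum of any $L$ of these variables is $\lesssim\sqrt{(\log L+u)/n}$ with high probability. We also use the following consequence of the Minkowski and Markov inequalities, for a finite family $(\Upsilon_i)$ and $\ell\in\{2,4\}$:

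$$\|\Upsilon_i\|_{L^{4u}}\le x_i\ \text{ for all }i\quad\Longrightarrow\quad\|(\Upsilon_i)\|_\ell\le 3\|(x_i)\|_\ell\ \text{ with high probability.} \tag{9}$$

### C.2 Localization

Define deterministic sets by $N_0=\mathcal A$ and

$$N_{i+1}=N_i\cup\{j\in[d]:H_{jk}>1/n\text{ for some }k\in N_i\},$$

and put $N=N_J$. Since $\sum_{j\in[d]}H_{jk}^2\le K^2$, we have $|N_{i+1}|\le(1+K^2n^2)|N_i|$. Thus $\log(2|N|)\lesssim(\log n)^2$, whatever $d$ is.

Let $m_1=\lceil4s/(\gamma\omega)^2\rceil$ and $m=s+2m_1\lesssim s$. Call a set $I$ *admissible* if $I\subset N$ and $|I|\le m$. Put

$$\nu=\max_{j\in[d]}\ \max_{I\text{ admissible}}\Big(\sum_{k\in I}e_{jk}^4\Big)^{1/4}.$$

By (7) and Cauchy–Schwarz, for every $j\in[d]$ and every admissible $I$,

$$\|E_{jI}\|_2\le2\sqrt K\,\nu+\nu^2. \tag{10}$$

**Lemma C.1.** *With high probability, $\nu^2\lesssim\sqrt s(\log n)^2/n+\varepsilon^2$.*

*Proof.* Fix $j$. By duality, $\max_I(\sum_{k\in I}\|D_{jk}\|_{\rm HS}^4)^{1/4}$ is the supremum of $(P_n-P)f$ over the functions

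$$f=\Big\langle f_j,\sum_{k\in I}B_kf_k\Big\rangle .$$

Here $I$ is admissible, and $x_k=\|B_k\|_{\rm HS}$ satisfies $\sum_kx_k^{4/3}\le1$. By separability, a countable subfamily suffices.

By (8), the supremum has mean $\lesssim m^{1/4}\sqrt{\log(2|N|)/n}$. Hölder's inequality gives $|f|\le\sum_kx_k\le m^{1/4}$. The variance does not grow with $m$, because

$$\mathbb Ef^2\le\mathbb E\Big\|\sum_kB_kf_k\Big\|^2\le\sum_{k,l}x_kx_l\sqrt{H_{kl}}\le\Big(\sum_{k,l}(x_kx_l)^{4/3}\Big)^{1/2}\Big(\sum_{k,l}(x_kx_l)^{2/3}H_{kl}\Big)^{1/2}\le\sqrt K .$$

The same three bounds hold with $f_j$ replaced by the constant $1\in\mathbb R$. This handles the terms $\|P_nf_k\|$.

Apply Talagrand's inequality with $x=\log(2d)+4u$, and take a union bound over these $d+1$ suprema. We obtain

$$\nu\lesssim s^{1/4}(\log n)/\sqrt n+\varepsilon+s^{1/4}\varepsilon^2 .$$

By (6), the last term is $\lesssim\varepsilon$. ∎

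### C.3 The main event

**Lemma C.2.** *If $C_0$ is large enough, the following hold on an event $\mathcal E$ of probability at least $1-\delta$.*

* *(a) $\|E_{II}\|_{\rm op}\le\kappa/4$ for every admissible $I$, and for every $I\subset[d]$ with $|I|\le2\bar s$.*
* *(b) $\sqrt s\,\nu^2\le\omega/6$.*
* *(c) $\|\theta^{\rm o}-\theta_0\|_\infty\lesssim\rho_1$.*
* *(d) $\xi:=\nabla\mathbb L_n(\theta^{\rm o})$ vanishes on $\mathcal A$, and $\|\xi\|_\infty\lesssim\rho$.*

*Proof.* **(a), (b).** Let $\bar e=\max_{j,k\in I}e_{jk}$. For a unit vector $x$ supported in $I$, Cauchy–Schwarz gives $\sum_{j,k}|x_jx_k|\sqrt{H_{jk}}\le\sqrt K\|x\|_1$. Then (7) yields

$$\|E_{II}\|_{\rm op}\le2\sqrt{K|I|\bar e^2}+|I|\bar e^2 .$$

Bound the maximum of $e_{jk}$ over $N\times N$. This shows that, with high probability, $|I|\bar e^2\lesssim s((\log n)^2+u)/n\lesssim\eta^{1/4}$ for all admissible $I$.

Likewise, $\max_{0\le j,k\le d}e_{jk}\lesssim\varepsilon$ with high probability. Then $|I|\bar e^2\lesssim1/C_0$ whenever $|I|\le2\bar s$. This proves (a). Part (b) follows from Lemma C.1 and (6).

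**(c).** For $j\in[d]$, put

$$S_j=\sum_{k=0}^dw_kE_{jk},\qquad Q_j=\sum_{k=0}^dw_k\Xi_{jk},\qquad V_j=\Big(\sum_{k=0}^d|w_k|e_{jk}^2\Big)^{1/2}.$$

Then $S=\hat h-\hat H\theta_0$ and $S_{\mathcal A}=2P_ng+Q_{\mathcal A}$. By (7),

$$|S_j|\le2\sqrt{\mu_j}\,V_j+V_j^2 . \tag{11}$$

By (7) and (8), both $V_j^2$ and $Q_j$ have $L^{4u}$ norm $\lesssim(1+R)u/n$. Similarly, $E_{jk}$ has $L^{4u}$ norm $\lesssim\sqrt{H_{jk}u/n}+u/n$. Apply (9), together with (5), (6) and $\sum_{j,k\in\mathcal A}H_{jk}\le Ks$. Each of the following holds with high probability:

$$\big\|(\sqrt{\mu_j}V_j)_{j\in[d]}\big\|_4\lesssim\rho_1,\quad\|Q_{\mathcal A}\|_2\lesssim\rho_1,\quad\|S_{\mathcal A}\|_2\lesssim s^{1/4}\rho_1,\quad\|E_{\mathcal{AA}}\|_F\lesssim\sqrt{su/n}. \tag{12}$$

By (a), $\hat H_{\mathcal{AA}}$ is invertible. The error $\Delta=(\theta^{\rm o}-\theta_0)_{\mathcal A}=\hat H_{\mathcal{AA}}^{-1}S_{\mathcal A}$ satisfies $\|\Delta\|_2\lesssim\|S_{\mathcal A}\|_2\lesssim s^{1/4}\rho_1$. It also satisfies

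$$H_{\mathcal{AA}}\Delta=2P_ng+Q_{\mathcal A}-E_{\mathcal{AA}}\Delta . \tag{13}$$

By (12) and (6),

$$\|Q_{\mathcal A}-E_{\mathcal{AA}}\Delta\|_2\lesssim\rho_1+\sqrt{s^{3/2}u/n}\,\rho_1\lesssim\rho_1 .$$

It remains to treat the linear term. Let $B$ be a deterministic matrix with any number of rows and $\|B\|_{\rm op}\lesssim1$. Let $\sigma_j^2$ be the variance of $(Bg)_j$. Proposition 4.1 gives

$$\sum_j\sigma_j^4\le\|B\Sigma B^\top\|_F^2\lesssim v^2,\qquad\|Bg\|_2\lesssim s^{1/4}\sqrt v .$$

Consequently,

$$\mathbb E\|P_nBg\|_4^4\le\frac3{n^2}\sum_j\sigma_j^4+\frac{\mathbb E\|Bg\|_2^4}{n^3}\lesssim\frac{v^2}{n^2}.$$

Thus $\mathbb E\|P_nBg\|_\infty\lesssim\sqrt{v/n}$. By Talagrand's inequality and (6), with high probability,

$$\|P_nBg\|_\infty\lesssim\rho_1+s^{1/4}\sqrt v\,u/n\lesssim\rho_1 .$$

Use this in (13) with $B=H_{\mathcal{AA}}^{-1}$ and with $B=H_{[d]\mathcal A}H_{\mathcal{AA}}^{-1}$. We obtain

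$$\|\Delta\|_\infty+\|H_{[d]\mathcal A}\Delta\|_\infty\lesssim\rho_1 . \tag{14}$$

**(d).** The definition of $\theta^{\rm o}$ gives $\xi_{\mathcal A}=0$. For every $j$,

$$\xi_j=-S_j+H_{j\mathcal A}\Delta+E_{j\mathcal A}\Delta . \tag{15}$$

The second term is bounded by (14). By (10) and (b), the third is $\lesssim\nu s^{1/4}\rho_1\lesssim\rho_1$ in absolute value. For the first term, (11) and (12) give $|S_j|\lesssim\rho_1+V_j^2$. Finally, Cauchy–Schwarz and Lemma C.1 give

$$V_j^2\le e_{j0}^2+t\nu^2\lesssim\varepsilon^2+\frac{t\sqrt s(\log n)^2}n\lesssim\varepsilon^2+\sqrt{t/n}\lesssim\rho,$$

where we used $t\lesssim1$ and $s\le n^{2/3}$. ∎

## D Proof of Theorem 4.2

We work on $\mathcal E$. Part 1 follows from Lemma C.2(c). In particular, $|\theta^{\rm o}_j|\ge\beta/2$ on $\mathcal A$ and $\|\theta^{\rm o}\|_2\le2t$. By (3), $\|\xi\|_\infty\lesssim\lambda/C_0$, so we may assume that $\|\xi\|_\infty\le\omega\lambda$.

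### D.1 Convergence of the algorithm

The problem defining $\Theta_\lambda$ is strictly convex. Its optimality condition shows that

* $\Theta_\lambda(x)=0$ if $|x|\le\gamma\lambda$, and $\Theta_\lambda(x)=x$ if $|x|\ge b\lambda$;
* $|\Theta_\lambda(x)|\le|x|$ and $|\Theta_\lambda(x)-x|\le\gamma\lambda\le\lambda$ for all $x$.

Let $r^i=\theta^{(i)}-\theta^{\rm o}$. At step $i$, the argument of $\Theta_{\lambda_i}$ is

$$x=\theta^{\rm o}+y-\gamma\xi,\qquad\text{where } y=(\mathrm{Id}-\gamma\hat H)r^i .$$

Suppose that $j\notin\mathcal A$ and $r^{i+1}_j\ne0$. Then $|x_j|>\gamma\lambda_i$, so $|y_j|\ge(1-\omega)|x_j|$. Hence

$$|y_j|>\gamma\lambda_i/2,\qquad|r^{i+1}_j|\le|y_j|/(1-\omega). \tag{16}$$

For $j\in\mathcal A$,

$$|r^{i+1}_j|\le|y_j|+\lambda_i\mathbf 1\{|\theta^{\rm o}_j+y_j|<b\lambda_i\}. \tag{17}$$

If $r^i$ is supported in an admissible set $I$, Lemma C.2(a) gives

$$\|y_I\|_2\le(1-\gamma\kappa+\gamma\kappa/4)\|r^i\|_2=(1-3\omega)\|r^i\|_2 . \tag{18}$$

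**Step 1: the iterates stay sparse and localized.** We prove by induction that, for $0\le i\le J$,

$$\operatorname{supp}r^i\subset N_i,\qquad|\operatorname{supp}r^i\setminus\mathcal A|\le m_1,\qquad\|r^i\|_2\le\sqrt s\,\lambda_i/\omega .$$

This holds at $i=0$, because $2t\le2\kappa^{-1/2}\le1/\omega$. Assume that it holds at some $i<J$.

Let $j\notin N_{i+1}$. For $k\in N_i$ we have $H_{jk}\le1/n\le e_{jk}^2/4$, so (7) gives $|\hat H_{jk}|\le3e_{jk}^2$. Since $r^i_j=0$, Lemma C.2(b) yields

$$|y_j|\le3\gamma\nu^2\|r^i\|_2\le\gamma\lambda_i/2 .$$

By (16), $r^{i+1}_j=0$. This proves the first claim.

Suppose that $r^{i+1}$ has at least $m_1$ nonzero entries outside $\mathcal A$. Adjoin $m_1$ of their indices to $\mathcal A\cup\operatorname{supp}r^i$ to form an admissible set $I$. By (16), $\|y_I\|_2^2>m_1\gamma^2\lambda_i^2/4\ge s\lambda_i^2/\omega^2$. This contradicts (18) and proves the second claim.

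The set $\mathcal A\cup\operatorname{supp}r^i\cup\operatorname{supp}r^{i+1}$ is therefore admissible. Since $(1-3\omega)/(1-\omega)\le1-2\omega$, the bounds (16)–(18) give

$$\|r^{i+1}\|_2\le(1-2\omega)\|r^i\|_2+\sqrt s\,\lambda_i\le(1-\omega)\sqrt s\,\lambda_i/\omega\le\sqrt s\,\lambda_{i+1}/\omega .$$

**Step 2: contraction.** We have $\lambda\ge1/n$, so $\lambda_i=\lambda$ for $i\ge J/2$. For such $i$, if the indicator in (17) equals one, then $|y_j|\ge\beta/2-b\lambda\ge\lambda/\omega$ for large $C_0$. Hence $|r^{i+1}_j|\le|y_j|/(1-\omega)$ for every $j$. Whenever $r^i$ and $r^{i+1}$ are supported in a common admissible set, it follows that

$$\|r^{i+1}\|_2\le(1-2\omega)\|r^i\|_2 . \tag{19}$$

By Step 1, this applies for $J/2\le i<J$. Since $n\ge C_0^2$, we get

$$\|r^J\|_2\le n^{-2}\sqrt s\,\lambda/\omega\le\gamma\lambda/10 .$$

**Step 3: identification.** Let $i\ge J$. Suppose that $r^i$ is supported in an admissible set $I\supset\mathcal A$ and that $\|r^i\|_2\le\gamma\lambda/10$. By (10) and $\nu\le1$, we have $\|\hat H_{jI}\|_2\le4K$ for every $j$. Thus $|y_j|\le5\|r^i\|_2\le\gamma\lambda/2$.

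By (16), $r^{i+1}$ is supported in $\mathcal A$, and (19) applies. By induction, for all $i>J$ the vector $r^i$ is supported in $\mathcal A$ and has norm less than $\beta/2$, and $r^i\to0$. This proves part 2.

### D.2 Minimality

For any $r\in\mathbb R^d$,

$$\mathbb F_n(\theta^{\rm o}+r)-\mathbb F_n(\theta^{\rm o})=\xi^\top r+\tfrac12r^\top\hat Hr+\sum_j\big[\varphi(\lambda,|\theta^{\rm o}_j+r_j|)-\varphi(\lambda,|\theta^{\rm o}_j|)\big]. \tag{20}$$

By concavity, $\varphi(\lambda,x)\ge p(1)\lambda x$ for $x\le\lambda$, and $p(1)>0$. Also $0\le\varphi\le b\lambda^2$. Take $C_0$ so large that

$$\|\xi\|_\infty\le\tfrac12\min\{p(1),\kappa/4\}\lambda,\qquad b\lambda\le\beta/4,\qquad b\lambda^2<\kappa\beta^2/64 .$$

For small $r$ the penalty on $\mathcal A$ does not change. Since $|\hat H_{jk}|\le1$, the expression (20) is then at least

$$\tfrac\kappa4\|r_{\mathcal A}\|_2^2+\big(p(1)\lambda/2-\|r\|_1\big)\|r_{\mathcal A^c}\|_1 .$$

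This is positive for small $r\ne0$, so $\theta^{\rm o}$ is a strict local minimizer.

Now let $s\le\bar s$, and let $\theta^{\rm o}+r$ have at most $\bar s$ nonzero entries. Lemma C.2(a) gives $\frac12r^\top\hat Hr\ge\frac\kappa4\|r\|_2^2$. The resulting lower bound for (20) is a sum over coordinates. We check that each $r_j\neq0$ contributes a positive amount.

* If $j\notin\mathcal A$, then $\kappa r_j^2/4+\varphi(\lambda,|r_j|)\ge\min\{p(1),\kappa/4\}\lambda|r_j|>|\xi_jr_j|$.
* If $j\in\mathcal A$, the penalty is unchanged unless $|r_j|\ge\beta/4$. In that case it falls by at most $b\lambda^2<\kappa r_j^2/4$.

This proves part 3. ∎

## E Proof of Theorem 4.3

Let $\tilde a=H_{\mathcal{AA}}^{-1}a$, so that $\|\tilde a\|_2\lesssim1$. On $\mathcal E$, identity (13) and $\|\Delta\|_2\lesssim\|S_{\mathcal A}\|_2$ give

$$\big|a^\top\Delta-2P_n(\tilde a^\top g)\big|\lesssim\Omega:=|\tilde a^\top Q_{\mathcal A}|+\|E_{\mathcal{AA}}\tilde a\|_2\|S_{\mathcal A}\|_2 .$$

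We claim that $\mathbb E\Omega\lesssim\sigma_a\sqrt{\zeta/n}$.

**U-statistic loss.** For a function $c$ of two variables, write

$$\square c=c(z_1,z_3)-c(z_1,z_4)-c(z_2,z_3)+c(z_2,z_4).$$

By (1), $\sum_{j,k}x_jy_k\hat H_{jk}$ is a U-statistic with kernel $\frac14\,\square c_x\,\square c_y$. The functions $c_j$ are centered in each argument. So the conditional mean of this kernel, given that any one argument equals $z$, is $\frac12\sum_{j,k}x_jy_k(M_{jk}(z)+H_{jk})$.

Moreover, $|\square c_y|\le4\|y\|_1$ and $\mathbb E(\square c_x)^2=4\|T_x\|_{\rm HS}^2$. Hoeffding's decomposition, applied to the symmetrized kernel, gives

$$\mathbb E\Big(\sum_{j,k}x_jy_k\Xi_{jk}\Big)^2\lesssim\frac{\|T_x\|_{\rm HS}^2\|y\|_1^2}{n^2}. \tag{21}$$

Taking $(x,y)=(\tilde a,w)$ gives $\mathbb E|\tilde a^\top Q_{\mathcal A}|\lesssim(1+R)/n\lesssim\sqrt{1+st}/n$.

Next let $x\in\{\tilde a,w\}$, so that $\|T_x\|_{\rm HS}\lesssim1$. Apply (21) with $y$ a coordinate vector, and bound the linear part by (4). This gives

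$$\mathbb E\sum_{k\in\mathcal A}\Big(\sum_jx_jE_{jk}\Big)^2\lesssim\frac{\operatorname{tr}(\bar TT_x^2)}n+\frac s{n^2},\qquad\bar T=\sum_{k\in\mathcal A}T_k .$$

We have $\|\bar T\|_{\rm op}\le\|\bar T\|_{\rm HS}\le\sqrt{Ks}$, so $\operatorname{tr}(\bar TT_{\tilde a}^2)\lesssim\sqrt s$. Since $T_w^2\preceq2T_0^2+2T_{\theta_0}^2\preceq2T_0+2T_{\theta_0}^2$, the bound (5) gives

$$\operatorname{tr}(\bar TT_w^2)\le2\sum_{k\in\mathcal A}h_k+2\sqrt{Ks}\,Kt^2\lesssim\sqrt s\,t .$$

Therefore

$$\mathbb E\|E_{\mathcal{AA}}\tilde a\|_2^2\lesssim\frac{\sqrt s}n,\qquad\mathbb E\|S_{\mathcal A}\|_2^2\lesssim\frac{\sqrt s\,t}n+\frac s{n^2}.$$

Cauchy–Schwarz and $s^{3/2}\le n$ now give $\mathbb E\Omega\lesssim\sqrt{1+st}/n$, as claimed.

**V-statistic loss.** Each $\hat H_{jk}$ changes by at most $3/n$. So $|\tilde a^\top Q_{\mathcal A}|$ and $\|S_{\mathcal A}\|_2$ change by $\lesssim\sqrt s(1+R)/n$. The norm $\|E_{\mathcal{AA}}\tilde a\|_2$ changes by $\lesssim s/n\le s^{1/4}/\sqrt n$. Hence $\mathbb E\Omega\lesssim\sqrt s(1+R)/n$, as claimed.

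**Conclusion.** We may assume that $\zeta\le1$. The variable $2\tilde a^\top g$ is centered and has variance $\sigma_a^2$. By Proposition 4.1, its square is $\lesssim\sqrt s\,v\lesssim1+st$. The Berry–Esseen error for the linear term is therefore $\lesssim\zeta^{1/2}$.

By Markov's inequality, $\mathbb P(\sqrt n\,\Omega/\sigma_a>\zeta^{1/4})\lesssim\zeta^{1/4}$. Since $\Phi$ is Lipschitz and $\mathbb P(\mathcal E^c)\le\delta$, the stated bound holds for every statistic that equals $\theta^{\rm o}$ on $\mathcal E$. ∎

## F Proof of Theorem 4.4

The hypotheses imply $C_0\rho\le\tau\le\beta/C_0$. So Lemma C.2 applies, with $\gamma=1/K$. We work on $\mathcal E$, where $\|\xi\|_\infty\lesssim\tau/C_0$.

By Lemma C.2(a), $\mathbb F_n$ is coercive on each coordinate subspace of dimension at most $\bar s$. Hence a minimizer $\tilde\theta=\theta^{\rm o}+r$ exists, and (20) is nonpositive at $r$.

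For $x\ge0$ we have $\kappa x^2/8+\lambda x^q\ge\kappa\tau x/8\ge\|\xi\|_\infty x$, as one sees by treating $x\le\tau$ and $x>\tau$ separately. For $j\in\mathcal A$, the inequality $(1-y)_+^q\ge1-y$ for $y\ge0$ gives

$$|\theta^{\rm o}_j+r_j|^q\ge|\theta^{\rm o}_j|^q-(\beta/2)^{q-1}|r_j| .$$

Substituting these bounds and $\frac12r^\top\hat Hr\ge\frac\kappa4\|r\|_2^2$ in (20), we find

$$0\ge\tfrac\kappa8\|r\|_2^2-\lambda(\beta/2)^{q-1}\sqrt s\,\|r\|_2 .$$

Thus $\|r\|_2\lesssim\tau\sqrt s\,(\tau/\beta)^{1-q}\le\tau/C_0$. For large $C_0$ this gives $\|r\|_2\le\tau<\beta/2$, so no active coordinate vanishes.

Suppose that $r_j\ne0$ for some $j\notin\mathcal A$. Stationarity in that coordinate and Lemma C.2(a) give

$$q\tau\le q\lambda|r_j|^{q-1}=|\xi_j+(\hat Hr)_j|\le\|\xi\|_\infty+2K\|r\|_2\lesssim\tau/C_0 .$$

This is impossible for large $C_0$, so the support is $\mathcal A$. The stated identity is the stationarity condition on $\mathcal A$. The last claim follows from Section E. ∎

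## G Proof of Theorem 4.5

For the upper bound, apply Theorem 4.2 with $\kappa=\chi/2$, $K=1$, a fixed choice of $(p,\gamma)$ and $\lambda=\beta/C_0$. If $n$ exceeds a large multiple of the stated expression, then (3) holds throughout the class.

For the lower bound, fix a selector with error at most $\delta$. We use distributions on $\{-1,1\}^{d+1}$ with uniform marginals. For these, $f_j=X^{(j)}(\psi(1,\cdot)-\psi(-1,\cdot))/2$, and so

$$H_{jk}=\chi\,\mathrm{Cov}(X^{(j)},X^{(k)})^2 .$$

The factor $\chi$ does not affect $\theta_0$, so we divide it out. Variables that are not mentioned are independent uniform signs. We bound each Kullback–Leibler divergence by the chi-square divergence, and we note that $\log(1/(4\delta))\ge u/3$.

**Step 1: $n\gtrsim(\log d)/\beta$.** Let $P_0$ be the uniform law, and let $P_k$ have density $1+\sqrt\beta\,y\,x^{(k)}$ with respect to $P_0$. Under $P_k$ we have $H=\mathrm{Id}$, and the only nonzero weight is $\theta_{0,k}=\beta$. So $P_k$ is in the class. Since $\mathrm{KL}(P_k\|P_0)\le\beta$, Fano's inequality gives $n\beta\ge\frac38\log d$.

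**Step 2: $n\gtrsim tu/\beta^2$.** Let $X^{(1)}$ and $X^{(2)}$ have correlation $1/2$. The eigenvalues of $H$ are then $3/4$, $1$ and $5/4$. For $x\in\{0,\beta\}$, define the law of $Y$ by $\mathbb E[Y\mid X]=\alpha_x^\top(X^{(1)},X^{(2)})^\top$, where

$$\alpha_x=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}^{-1}\begin{pmatrix}\sqrt{t/2+x/4}\\\sqrt{t/8+x}\end{pmatrix}.$$

This is valid because $\|\alpha_x\|_1\le4\sqrt t\le1/2$. We obtain $h=(t/2+x/4,\,t/8+x,\,0,\dots,0)$ and $\theta_0=(t/2,\,x,\,0,\dots,0)$.

Both laws are in the class, and their supports differ. Since $\|\alpha_\beta-\alpha_0\|_1\le4\beta/\sqrt t$, their divergence is at most $\frac43\cdot16\beta^2/t$. The two-point inequality gives the claim.

**Step 3: $n\gtrsim tRu/\beta^2$.** By Step 2 we may assume that $R\ge64$. We perturb the probability of a rare event on which many active features coincide. Put

$$L=\lfloor(R/(12t))^2\rfloor,\qquad\pi_0=\frac1{8\sqrt L},\qquad\epsilon=\frac{4096\beta}t,\qquad\pi_1=(1+\epsilon)\pi_0 .$$

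Then $3\le L\le d-1$ and $\sqrt L\asymp R/t$. Also $\epsilon\le1$, because $\beta/t\le t/R\le1/4096$. For $i\in\{0,1\}$, set

$$\varrho_i=\frac{1/4+t}{\sqrt L}+\pi_i\in\Big[\frac3{8\sqrt L},\frac1{\sqrt L}\Big],\qquad\Lambda_i=1+(L-1)\varrho_i^2\in[1,2].$$

Call $X^{(2)},\dots,X^{(L+1)}$ the *block*. Let $P^{(i)}$ be the following mixture.

| Weight | Dependence in this component |
|---|---|
| $1/4$ | Given $X^{(1)}$, the block variables are independent with mean $L^{-1/4}X^{(1)}$. |
| $1/4$ | Given $Y$, the block variables are independent with mean $2\sqrt t\,L^{-1/4}Y$. |
| $1/4$ | Given $Y$, the variable $X^{(1)}$ has mean $\sqrt{t/(4\Lambda_0)}\,Y$. |
| $\pi_i$ | All block variables equal one uniform sign. |
| $1/4-\pi_i$ | None. |

Under $P^{(i)}$, two block variables have covariance $\varrho_i$. For $k$ in the block,

$$H_{1k}=\frac1{16\sqrt L},\qquad h_k=\frac t{4\sqrt L},\qquad h_1=\frac t{64\Lambda_0}.$$

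Consider the plane spanned by the first coordinate vector and the normalized indicator of the block. It is invariant under $H$ and contains $h$. In this orthonormal basis, the equation $H\theta_0=h$ reads

$$\begin{pmatrix}1&1/16\\1/16&\Lambda_i\end{pmatrix}\begin{pmatrix}\theta_{0,1}\\\theta_*\end{pmatrix}=\frac t4\begin{pmatrix}1/(16\Lambda_0)\\1\end{pmatrix}.$$

The remaining eigenvalues of $H$ are $1-\varrho_i^2$ and $1$. So the whole spectrum lies in $[1/2,3]$. Solving the system gives

$$\theta_{0,1}=\frac{t(\Lambda_i-\Lambda_0)}{64\Lambda_0(\Lambda_i-1/256)}\in[0,t/4],\qquad\theta_*=\frac{t(\Lambda_0-1/256)}{4\Lambda_0(\Lambda_i-1/256)}\in[t/12,t/4].$$

Each block weight equals $\theta_*/\sqrt L\ge t^2/R\ge\beta$. Moreover, $\|\theta_0\|_2\le t/2$ and $\|\theta_0\|_1\le t(1+\sqrt L)/4\le R$.

Under $P^{(0)}$ we have $\theta_{0,1}=0$. Under $P^{(1)}$,

$$\Lambda_1-\Lambda_0=(L-1)(\varrho_0+\varrho_1)\pi_0\epsilon\ge\frac{L-1}L\cdot\frac{3\epsilon}{32}\ge\frac\epsilon{16},$$

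so $\theta_{0,1}\ge t\epsilon/4096=\beta$. Both laws are therefore in the class, and their supports differ.

The five components do not depend on $i$. By data processing, the divergence is at most that of the mixture weights:

$$\mathrm{KL}(P^{(1)}\|P^{(0)})\le\frac{(\pi_0\epsilon)^2}{\pi_0}+\frac{(\pi_0\epsilon)^2}{1/4-\pi_0}\le2\pi_0\epsilon^2\lesssim\frac{\beta^2}{tR}.$$

The two-point inequality gives the claim. Combining Steps 1–3 proves the theorem. ∎

## H Nonnegative weights

Let $\theta_0$ minimize the population loss over $\mathbb R_+^d$. Restrict $\mathbb F_n$ to $\mathbb R_+^d$, and replace $\Theta_\lambda(x)$ by $\Theta_\lambda(x_+)$ in (2).

The optimality conditions say that $H\theta_0-h$ is nonnegative and vanishes on $\mathcal A$. Hence $\mathbb Eg=0$, $0\le h\le H\theta_0$ and $h^\top\theta_0=\theta_0^\top H\theta_0$. Sections B, C and E then apply with one change. The identity $S=\hat h-\hat H\theta_0$ holds only on $\mathcal A$, so (15) gains the nonnegative term $(H\theta_0-h)_j$. Lemma C.2(d) becomes $\xi_{\mathcal A}=0$ and $\xi_j\ge-C\rho$ for all $j$.

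This one-sided bound is enough in Section D, for three reasons.

* A nonzero update outside $\mathcal A$ requires $x_j>\gamma\lambda_i$. Then $y_j=x_j+\gamma\xi_j\ge(1-\omega)x_j$, which gives (16).
* On $\mathcal A$ we have $\theta^{\rm o}_j>0$, so taking the positive part does not increase the distance to $\theta^{\rm o}_j$. Thus (17) holds with the indicator of $\{\theta^{\rm o}_j+y_j<b\lambda_i\}$. This event still forces $|y_j|\ge\beta/2-b\lambda_i$.
* In (20), every feasible $r$ is nonnegative outside $\mathcal A$, so $\xi_jr_j\ge-C\rho|r_j|$.

Theorems 4.2 and 4.3 therefore hold under the constraint. ∎
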